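\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vH}{\overrightarrow{H}}
\newcommand{\Lie}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Lie Groups on Which All Left-Invariant\\ Sub-Riemannian Problems Are Integrable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Left-invariant sub-Riemannian structures on an arbitrary connected Lie group are studied. It is shown that all of them are analytically integrable if and only if the coadjoint orbits have dimension at most two or the group is two-step nilpotent. On every other group, almost every structure of each rank $r\ge3$ is neither Liouville integrable nor superintegrable by analytic integrals.
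\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group of any dimension $n$, with Lie algebra $L$. Linearly independent vectors $f_1,\dots,f_r$ that generate $L$ form an orthonormal frame of a left-invariant sub-Riemannian (SR) structure of rank $r$. The Riemannian case $r=n$ is allowed. Length minimizers solve the problem
$$
\dot q=\sum_{i=1}^r u_if_i(q),\qquad q(0)=q_0,\quad q(t_1)=q_1,\qquad \int_0^{t_1}|u|\,dt\to\min .
$$
Its normal extremals are the trajectories of the Hamiltonian vector field $\vH$ on $T^*G$, where $H=\frac12(h_1^2+\dots+h_r^2)$ and $h_i(\lambda)=\langle\lambda,f_i\rangle$.

Mashtakov and Sachkov \cite{MS} proved that $\vH$ is Liouville integrable and superintegrable for contact structures on unimodular groups of dimension 3. Liouville integrability in this dimension is also treated in \cite{Kr,KVL}, and a superintegrable family in dimension 4 was found in \cite{BM}. The most general result of this kind is due to Bolsinov and Bao \cite{BB}: left-invariant systems are Liouville integrable whenever generic coadjoint orbits are two-dimensional. Integrability is also known for several classes of two-step nilpotent groups \cite{Bu1,KOR,Ov}. Nonintegrability, in various senses, was established on particular groups, such as $\mathrm{SO}(4)$ \cite{AvM}, unipotent triangular groups \cite{MSS,BG,Bu2}, and free Carnot groups of step at least 4 \cite{LS}. Generic Riemannian metrics have no nontrivial polynomial integrals \cite{KM}, but this gives no information on the finite-dimensional family of left-invariant metrics.

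We find all Lie groups to which the theorem of \cite{MS} extends. For $p\in L^*$ put $B_p(X,Y)=\langle p,[X,Y]\rangle$, and let $2m=\max_p\rank B_p$ be the largest dimension of a coadjoint orbit. The answer is the condition
\begin{equation}\label{cond}
m\le1\qquad\text{or}\qquad [L,[L,L]]=0 .
\end{equation}
Under \eqref{cond}, every left-invariant SR structure is integrable by integrals polynomial in momenta (Theorem~\ref{th1}). Our main result, Theorem~\ref{th2}, is the converse: if \eqref{cond} fails, then almost every structure of each rank $r\ge3$ is not analytically integrable. No other assumption on $G$ is made. The obstruction is the same for all groups: the equations of extremals degenerate to the first Painlev\'e equation.

We use the following terminology \cite{MF,MS}. The field $\vH$ is \emph{integrable} on an open subset of $T^*G$ if it has there integrals $\Phi_1=H,\Phi_2,\dots,\Phi_s$, $s\ge n$, whose Poisson brackets are functions of $\Phi_1,\dots,\Phi_s$, and such that on an open dense set
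\begin{equation}\label{integr}
d\Phi_1\wedge\dots\wedge d\Phi_s\neq0,\qquad \rank\big(\{\Phi_i,\Phi_j\}\big)=2(s-n).
\end{equation}
This is Liouville integrability if $s=n$, and superintegrability if $s>n$. We call $\vH$ \emph{analytically integrable} if the $\Phi_i$ can be chosen real-analytic. A \emph{polynomial integral} is an analytic integral that is polynomial in momenta.

\section{Hamiltonian system and right-invariant integrals}\label{sec:ham}

Complete the frame to a basis $f_1,\dots,f_n$ of $L$, and identify $T^*G$ with $G\times L^*=\{(q,p)\}$ by left translations. We regard elements of $L$ as linear functions on $L^*$, so that $\{X,Y\}=[X,Y]$ and $f_i$ corresponds to $h_i$. With the convention $\vH\Phi=\{H,\Phi\}$, the Hamiltonian system is
\begin{equation}\label{ham}
\dot p=-\ad^*(u)\,p,\qquad \dot q=q\,u,\qquad u=u(p)=\sum_{i=1}^r h_i(p)f_i,
\end{equation}
where $\ad^*(X)p=-p\circ\ad X$. The vertical subsystem is a polynomial vector field $D_H=\{H,\cdot\}$ on $L^*$. This field is defined for any quadratic form $H$, with coefficients in any extension of $\R$.

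Let $g_X$ be the Hamiltonian of the right-invariant vector field equal to $-X$ at $\Id$, and let $g_i=g_{f_i}$. Then $\{g_X,g_Y\}=g_{[X,Y]}$ and $\{g_X,h_i\}=0$, and the flow of $g_X$ is the left translation by $\exp(-tX)$. The map $(g_1,\dots,g_n)$ is a submersion, and the projection to $L^*$ maps each of its level sets submersively onto a coadjoint orbit.

\section{Liouville integrability and superintegrability}

For $m\le1$, item (1) below is the result of \cite{BB}. For $n=3$, $m=1$, item (2) gives the four integrals of \cite{MS}.

\begin{theorem}\label{th1}
Let $L$ satisfy \eqref{cond}, and consider any left-invariant SR structure on $G$.
\begin{itemize}
\item[$(1)$] The field $\vH$ is Liouville integrable on $T^*G$ by polynomial integrals.
\item[$(2)$] If $H$ is not a Casimir function, then $\vH$ is superintegrable with $n+m$ polynomial integrals.
\end{itemize}
\end{theorem}

\begin{proof}
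Suppose first that $H$ is not a Casimir function. We construct commuting polynomials $Q_1=H,Q_2,\dots,Q_m$ on $L^*$ that are independent on generic coadjoint orbits. For $m=1$ there is nothing to do, so let $L$ be two-step nilpotent.

Let $c$ be a basis of $[L,L]$. The brackets of the elements of a complementary basis form a skew-symmetric matrix of rank $2m$ over $\R(c)$. A linear change over $\R(c)$ replaces these elements by Darboux variables $x_1,\dots,x_{2m}$ and by Casimir functions $c'$, which we may take polynomial. Over the field $K=\R(c,c')$, the function $H$ is a polynomial in $x$ of degree at most 2. Since $f_1,\dots,f_r$ span $L$ modulo $[L,L]$, the form $H$ is positive definite on $[L,L]^\perp$. Thus the part $H_2(x)$ of degree 2 is positive definite for generic real $c,c'$. After a translation of $x$ over $K$, we have $H-H_2\in K$.

Quadratic forms in $x$ constitute the Lie algebra $\mathrm{sp}(2m,K)$. The element $H_2$ is semisimple, because its generic real specializations are. So it lies in a Cartan subalgebra defined over $K$ \cite[Ch.~VII, \S2]{Bou}. Take a basis $H_2,Q_2,\dots,Q_m$ of this subalgebra. Over $\overline K$ the subalgebra is conjugate to the span of the $x_ix_{m+i}$, so these forms are independent as functions of $x$. Multiplying $Q_2,\dots,Q_m$ by a polynomial in $c,c'$, we obtain the required polynomials.

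By Section~\ref{sec:ham}, the integrals $Q_1,\dots,Q_m,g_1,\dots,g_n$ are independent. Their only nonzero brackets are among the $\{g_i,g_j\}$, and these form a matrix of generic rank $2m$. This proves (2).

By Sadetov's theorem \cite{Sa}, the dual of any real Lie algebra carries $n-m$ independent commuting polynomials. Evaluating them at $(g_1,\dots,g_n)$ and adding $Q_1,\dots,Q_m$, we get (1).

Finally, let $H$ be a Casimir function. Then $m\le1$, by the positivity of $H_2$ above. If $m=1$, take for $Q_1$ any noncentral element of $L$. The same construction gives $n$ independent commuting integrals. Their differentials span a Lagrangian subspace, which must contain $dH$, so one of them can be replaced by $H$.
\end{proof}

\section{A necessary condition of integrability}

Let $D$ be a rational vector field in variables $y_1,\dots,y_n$ over an algebraically closed field of characteristic zero. It extends uniquely to a derivation of the algebraic closure $F$ of the field of rational functions. A \emph{differential module} is a finite-dimensional $F$-space with an additive operator $\nabla$ such that $\nabla(av)=(Da)v+a\nabla v$. We call it \emph{triangular} if it has a complete flag of $\nabla$-stable subspaces. This property passes to submodules, quotients, duals and extensions.

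We call the field $D$ \emph{triangular} if the module of 1-forms $\bigoplus F\,dy_i$, with the Lie derivative $\Lie(a\,dy_i)=(Da)\,dy_i+a\,d(Dy_i)$, is triangular. This property is unchanged if $D$ is multiplied by a nonzero constant, or if $y$ is replaced by another transcendence basis of $F$.

We will show that analytic integrability of $\vH$ makes $D_H$ triangular over $\C$. This statement is in the spirit of the Morales--Ramis theory \cite{MR}. It needs a separate proof, since the integrals are not assumed to be left-invariant or algebraic in $q$.

\begin{lemma}\label{lem:finite}
For a connected open set $O\subset G$, the polynomial integrals of degree at most $d$ on $T^*O$ form a finite-dimensional space.
\end{lemma}

\begin{proof}
It suffices to consider homogeneous integrals $\Phi=\sum_{|\alpha|=d}a_\alpha(q)h^\alpha$. The equation
$$
\{H,\Phi\}=\sum_\alpha\Big(\sum_{i=1}^r(f_ia_\alpha)h_ih^\alpha+a_\alpha D_Hh^\alpha\Big)=0
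$$
is a system $\sum_\alpha P_{\beta\alpha}a_\alpha=0$, where the $P_{\beta\alpha}$ are elements of order at most one of the enveloping algebra of $L_\C$. Let $M$ be the left module over this algebra with generators $e_\alpha$ and relations $\sum_\alpha P_{\beta\alpha}e_\alpha=0$, filtered by order.

The symbol of the system at $\zeta\in L_\C^*$ is multiplication of polynomials by $\sum_{i\le r}\zeta(f_i)h_i$. It is injective unless $\zeta(f_1)=\dots=\zeta(f_r)=0$. Hence $f_1,\dots,f_r$ belong to the radical of the annihilator of $\operatorname{gr}M$. Gabber's theorem \cite{Ga} states that, for a finitely generated module, this radical is closed under the Poisson bracket. So it contains $L$, and $\dim M<\infty$.

A solution defines a module homomorphism $\varphi:M\to C^\infty(O,\C)$, $e_\alpha\mapsto a_\alpha$. The identities $f_i\varphi(e)=\varphi(f_ie)$, $i=1,\dots,n$, give a linear ODE for $\varphi$ along every curve. Thus $\varphi$ is determined by its value at one point, which is an element of $M^*$.
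\end{proof}

In the rest of this section $F=\overline{\C(L^*)}$ and $D=D_H$.

\begin{lemma}\label{lem:rep}
For any representation $\rho$ of $L$ in a finite-dimensional complex space $V$, the module $F\otimes V$ with $\nabla=D_H+\rho(u)$ is triangular.
\end{lemma}

\begin{proof}
Let $\mathfrak l$ be the image of $L_\C$ under $\ad^*\oplus\rho$. Let $\Gamma$ be the smallest algebraic subgroup of $\mathrm{GL}(L^*_\C)\times\mathrm{GL}(V)$ whose Lie algebra $\mathfrak a$ contains $\mathfrak l$. It is connected, and $[\mathfrak a,\mathfrak a]=[\mathfrak l,\mathfrak l]$ by Chevalley's theorem \cite[7.9]{Bo}. So for the stabilizer $\mathfrak a_p$ of $p\in L_\C^*$, the algebra $[\mathfrak a_p,\mathfrak a_p]$ lies in the image of $\ker B_p$. By the Duflo--Vergne theorem \cite{DV}, $\ker B_p$ is abelian if $\rank B_p=2m$. Thus there is a nonempty Zariski open set $O'\subset L_\C^*$ on which $\mathfrak a_p$ is solvable and the $\Gamma$-orbits have a constant dimension $e$.

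Consider the pairs $(p,\phi)$, where $p\in O'$ and $\phi$ is a complete flag in $V$ preserved by $\mathfrak a_p$. They form a closed subset of $O'\times\operatorname{Flag}(V)$, which projects onto $O'$ by Lie's theorem. The $\Gamma$-orbit of each such pair has dimension $e$. Take an affine subspace of $L_\C^*$ of dimension $n-e$ transversal to an orbit at a point of $O'$. Choose an irreducible $(n-e)$-dimensional variety $\Sigma$ of such pairs that dominates this subspace. The closure $W$ of $\Gamma\Sigma$ is irreducible and $\Gamma$-invariant, has dimension at most $n$, and dominates $L_\C^*$.

Hence the function field of $W$ embeds in $F$ over $\C(L^*)$, and $W$ defines a complete flag $\phi(p)$ in $F\otimes V$. Since $W$ is $\Gamma$-invariant, the system $\dot p=-\ad^*(u)p$, $\dot v=-\rho(u)v$ preserves each local branch of $\phi$. This means that the flag is $\nabla$-stable.
\end{proof}

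\begin{lemma}\label{lem:nec}
If $\vH$ is analytically integrable in a neighborhood of a point of the zero section of $T^*G$, then $D_H$ is triangular.
\end{lemma}

\begin{proof}
Expand the integrals $\Phi_i$ in power series in $p$. These converge on the product of a connected open set $O\subset G$ and a ball. Since $H$ is homogeneous, their homogeneous components are polynomial integrals on $T^*O$. After a left translation, we may assume that $\Id\in O$ and that \eqref{integr} holds at $(\Id,p)$ for all $p$ in a nonempty open subset of the ball.

At such a point, let $S$ be the span of the $d\Phi_i$, and let $S^\perp$ be its orthogonal complement for the Poisson pairing. By \eqref{integr}, $\dim(S\cap S^\perp)=2n-s=\dim S^\perp$. Thus $S^\perp\subset S$.

Let $\theta_i$ be the coframe dual to $f_i$, and let $\Lambda$ be the $F$-space with basis $dh_i,\theta_i$, $i=1,\dots,n$. In this basis, the Lie derivative $\Lie$ along $\vH$ and the Poisson pairing have polynomial coefficients. So $\Lambda$ is a differential module with an invariant nondegenerate skew-symmetric form.

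For a polynomial integral $\Phi$ on $T^*O$, let $\iota\Phi\in\Lambda$ be the left-invariant form that agrees with $d\Phi$ at the points of $T^*_{\Id}G$. Let $N$ be the $F$-span of all the $\iota\Phi$. For generic $p$ in the above open set, $N(p)$ contains the values of all the $\iota\Phi$, and hence contains $S$. Therefore $N^\perp\subset N$.

For large $d$, the space $N$ is spanned by $\iota V$, where $V$ is the complexified space of polynomial integrals of degree at most $d$. By Lemma~\ref{lem:finite}, $\rho(X)=\{g_X,\cdot\}$ is a finite-dimensional representation of $L$ in $V$. For small $X$, the pullback of $\Phi\in V$ under the left translation by $\exp X$ equals $e^{-\rho(X)}\Phi$ near $T^*_{\Id}G$. Thus $d\Phi=\iota(e^{-\rho(X)}\Phi)$ at the points of $T^*_{\exp X}G$. Evaluating the identity $\Lie\,d\Phi=0$ at $X=0$ by means of \eqref{ham}, we get
$$
\Lie(\iota\Phi)=\sum_{i=1}^rh_i\,\iota(\rho(f_i)\Phi).
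$$
So $N$ is a submodule of $\Lambda$, and it is a quotient of the module of Lemma~\ref{lem:rep}. Hence $N$, its submodule $N^\perp$, and $\Lambda/N\cong(N^\perp)^*$ are triangular. Then so are $\Lambda$ and its submodule $\bigoplus F\,dh_i$.
\end{proof}

\section{Degeneration of generic structures}

Fix a basis of $L$, independent of the SR structure. Let $k\subset\C$ be the algebraic closure of the field generated by its structure constants; this field is countable. We call an SR structure of rank $r$ \emph{generic} if it has an orthonormal frame whose $nr$ coordinates are algebraically independent over $k$. The remaining frames lie in a countable union of algebraic hypersurfaces of $L^r$, which is a meagre set of measure zero.

Let $\Omega=\bigcup_j\C((\eps^{1/j}))$ be the field of Puiseux series. Both $\C$ and $\Omega$ are algebraically closed and have the cardinality of the continuum. So any isomorphism between a countable subfield of $\C$ and a subfield of $\Omega$ extends to an isomorphism $\C\to\Omega$. Applied to the coefficients of a vector field, such an isomorphism preserves triangularity.

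Item (1) below is an elementary analogue of the specialization theorem of Casale and Davy \cite{CD}.

\begin{lemma}\label{lem:limit}
\begin{itemize}
\item[$(1)$] Let $D$ be a triangular polynomial vector field over $\Omega$ whose coefficients contain no negative powers of $\eps$. Then $D|_{\eps=0}$ is triangular over $\C$.
\item[$(2)$] Let $D_H$ be triangular for some generic structure of rank $r$. Then $D_{H'}$ is triangular for every quadratic form $H'$ of rank at most $r$ over $\C$ or over $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The field $\mathcal P$ of Puiseux series with coefficients in $\overline{\C(y)}$ is algebraically closed and contains $\Omega(y)$. So it contains $\overline{\Omega(y)}$. By uniqueness of extension, the derivations $\partial/\partial y_i$ act on this subfield coefficientwise. We obtain a complete $\Lie$-stable flag in $\mathcal P^n$.

Let $\mathcal O\subset\mathcal P$ be the ring of series without negative powers. Intersect each member of the flag with $\mathcal O^n$ and put $\eps=0$. This preserves inclusions. It also preserves dimensions: using a Pl\"ucker coordinate of least order, one finds a basis of the subspace whose matrix has entries in $\mathcal O$ and contains an identity block of full size. Finally, $\Lie$ preserves $\mathcal O^n$ and reduces to the Lie derivative along $D|_{\eps=0}$. So the reduced flag is stable.

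(2) Let $H'$ be complex, and write $H'=\frac12\sum_{i\le r}a_i^2$ with $a_i\in L_\C$. Choose $b_i\in L_\C$ whose coordinates are algebraically independent over the field generated by $k$ and the coordinates of the $a_i$. The coordinates of the vectors $a_i+\eps b_i$ are algebraically independent over $k$. So some $k$-isomorphism $\C\to\Omega$ takes $H$ to $\frac12\sum(a_i+\eps b_i)^2$, and item (1) applies. The case of forms over $\Omega$ follows by applying any $k$-isomorphism $\Omega\to\C$.
\end{proof}

\section{The first Painlev\'e equation}

The next lemma says that the linearization of $\ddot x=6x^2+t$ has no invariant algebraic line field. It is essentially a part of Casale's computation of the Galois groupoid of this equation \cite[\S2.3]{Ca}. We give a direct proof which, like his, uses a degeneration to an elliptic equation.

\begin{lemma}\label{lem:P1}
Let $\kappa\supset\C$ be an algebraically closed field, and let $D=\partial_t+y\partial_x+(6x^2+t)\partial_y$. The equation $D\psi+\psi^2=12x$ has no solution algebraic over $E=\kappa(t,x,y)$.
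\end{lemma}

\begin{proof}
Suppose that $\psi$ is a solution. Add variables $u,v$ with $Du=v$, $Dv=12xu$. Assign to $t,x,y,u,v$ the weights $4,2,3,0,1$. Then $D=D_0+\partial_t$, where $D_0$ raises the weight by 1 and $\partial_t$ lowers it by 4.

The minimal polynomial of $\psi$ gives an irreducible $P\in\kappa[t,x,y,u,v]$, homogeneous in $(u,v)$, that vanishes for $v=\psi u$. Since $D(v-\psi u)=-\psi(v-\psi u)$, the polynomial $DP$ also vanishes there. By Gauss's lemma, $DP=cP$ with $c\in\kappa[t,x,y]$. All terms of $c$ have weight at most 1, so $c\in\kappa$. The weighted dilation by a fifth root of unity $\zeta$ takes $P$ to a polynomial satisfying the same equation with $\zeta^{-1}c$ in place of $c$. Replace $P$ by the product of its five images. Then $DP=0$, and $P$ is homogeneous of some degree $l\ge1$ in $(u,v)$. If $P_j$ are its weighted components and $P_N\ne0$ is the highest one, then
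\begin{equation}\label{top}
D_0P_N=0,\qquad D_0P_{N-5}=-\partial_tP_N .
\end{equation}

Put $I=y^2/2-2x^3-tx$ and $C=\kappa(t,I)$. Then $E$ is the function field of the elliptic curve $y^2=4x^3+2tx+2I$ over $C$. On $E$ we have $D_0=y\,d/dx$, with field of constants $C$. The functions $1,x$ are $C$-linearly independent modulo $D_0E$. Indeed, a primitive in $E$ of $(\alpha+\beta x)\,dx/y$ could have only one simple pole, and so would be constant.

Write $\equiv$ for equality modulo $D_0E+Cy^{-2}$. The identities
$$
D_0\frac1y=-\frac{6x^2+t}{y^2},\quad
D_0\frac xy=-\frac12+\frac{2tx+3I}{y^2},\quad
D_0\frac{x^2}y=\frac x2+\frac{2tx^2+3Ix}{y^2}
$$
give in turn
\begin{equation}\label{cong}
\frac{x^2}{y^2}\equiv0,\qquad \frac x{y^2}\equiv\frac1{4t},\qquad x\equiv-\frac{6I}{4t}.
\end{equation}
The last relation and the independence of $1,x$ show that
\begin{equation}\label{nonex}
y^{-2}\notin D_0E,\qquad 1\not\equiv0 .
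\end{equation}

Let $\omega=yv-(6x^2+t)u$ and $z=u/(y\omega)$. Then $D_0\omega=0$ and $D_0z=y^{-2}$. Every form of degree $l$ in $(u,v)$ over $E$ equals $\omega^l\Psi$ with $\Psi\in E[z]$. We claim that
\begin{equation}\label{lin}
\Psi\in E[z],\quad D_0\Psi\in E\qquad\Longrightarrow\qquad\Psi\in E+Cz .
\end{equation}
Indeed, let $\Psi=\sum\Psi_iz^i$ have degree $j\ge1$. Then $D_0\Psi_j=0$. If $j\ge2$, then also $j\Psi_jy^{-2}+D_0\Psi_{j-1}=0$, contrary to \eqref{nonex}.

By \eqref{top}, \eqref{nonex} and \eqref{lin}, $P_N=\omega^lR$ with $R=R(t,I)\in C$. The coefficients of $v^l$ and $u^l$ show that $y^lR$ and $(6x^2+t)^lR$ are polynomials in $t,x,y$. Hence $R$ is such a polynomial too. It is weighted homogeneous of some weight $e\ge0$, so $4tR_t+6IR_I=eR$.

Since $\partial_tI=-x$, $\partial_t\omega=-yz\omega$ and $yz=D_0(xz)-x/y^2$, the second equation in \eqref{top} becomes
$$
R_t-xR_I+lR\,\frac x{y^2}=D_0\big(lRxz-\omega^{-l}P_{N-5}\big).
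$$
By \eqref{lin}, the right-hand side is $\equiv0$. By \eqref{cong}, the left-hand side is $\equiv(e+l)R/(4t)$, which is a nonzero element of $C$. This contradicts \eqref{nonex}.
\end{proof}

The first Painlev\'e equation is known to describe slow passage through a fold of equilibria \cite{Ha}. We use this scaling in the following form.

\begin{lemma}\label{lem:fold}
Let $\delta\in\C$ be a transcendental number. In the variables $\xi,\eta,a,b,w_1,\dots,w_{n-4}$, consider the Poisson structure with $\{\eta,\xi\}=1$, $\{b,a\}=\delta$, and the other brackets zero. Let
$$
K=\tfrac12\mu(\xi)\eta^2+U(\xi,a,b)
$$
be a polynomial with rational coefficients. Suppose that at some complex point $(\xi_0,a_0,b_0)$
\begin{equation}\label{fold}
\mu\ne0,\quad U_\xi=U_{\xi\xi}=0,\quad \nu:=U_{\xi\xi\xi}\neq0,\quad J:=U_bU_{\xi a}-U_aU_{\xi b}\ne0 .
\end{equation}
Then the vector field $\{K,\cdot\}$ is not triangular.
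\end{lemma}

\begin{proof}
Suppose that it is. Applying an isomorphism $\C\to\Omega$, we may take $\delta=\eps^5$. Introduce coordinates $x,y,t,s$ by
\begin{gather*}
\xi=\xi_0+\eps^2x,\qquad \eta=\eps^3y,\\
U_{\xi a}(a-a_0)+U_{\xi b}(b-b_0)=\eps^4t,\qquad U_a(a-a_0)+U_b(b-b_0)=\eps^6s .
\end{gather*}
Here and below, $\mu$ and the derivatives of $U$ are taken at the given point. Then $\{y,x\}=\eps^{-5}$, $\{s,t\}=\eps^{-5}J$, and
$$
K=\mathrm{const}+\eps^6K_1+O(\eps^8),\qquad K_1=\tfrac12\mu y^2+\tfrac16\nu x^3+tx+s .
$$
By Lemma~\ref{lem:limit}(1), the limit of $\eps^{-1}\{K,\cdot\}$ is triangular. In the coordinates $t,x,y,K_1,w$, this limit is
$$
\dot t=J,\qquad \dot x=\mu y,\qquad \dot y=-\tfrac12\nu x^2-t,\qquad \dot K_1=\dot w_j=0 .
$$
Rescaling $t,x,y$ and time by constants, we get the field $D$ of Lemma~\ref{lem:P1}, with $\kappa=\overline{\C(K_1,w)}$. The subquotient spanned by $dx,dy$ modulo $dt$ must contain a stable line. In this subquotient $\Lie\,dx=dy$ and $\Lie\,dy=12x\,dx$. So the line is spanned by a form $dy-\psi\,dx$, and its stability means that $D\psi+\psi^2=12x$. This contradicts Lemma~\ref{lem:P1}.
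\end{proof}

\section{Nonintegrability}

It remains to find a system as in Lemma~\ref{lem:fold} for every Lie algebra that violates \eqref{cond}. Note that \eqref{cond} is unchanged by complexification.

\begin{lemma}\label{lem:alg}
Let a complex Lie algebra $L$ violate \eqref{cond}. Then one of the following holds.
\begin{itemize}
\item[$(A)$] There are $X,Y\in L$ and $p\in L^*$ such that $p$ vanishes on $X$, $Y$ and $Z=[X,Y]$, and
$$
B_p(X,Z)=-2,\qquad B_p(Y,Z)=0,\qquad B_p(Y,\cdot)\neq0 .
$$
\item[$(B)$] $L=\C A\oplus L_1\oplus L_2$, where $\ad A$ acts on $L_j$ as the scalar $j$, and $[L_1,L_1]\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $X\ne0$, let $T_X$ be the operator induced by $\ad X$ on $L/\C X$, and let $d(X)$ be the degree of its minimal polynomial.

\emph{Case 1: $d(X)\ge3$ for some $X$.} Consider the irreducible quadric $\{(X,p):p(X)=0\}$. The condition $d(X)\ge3$ defines a nonempty Zariski open subset of it. So do the two conditions $\rank B_p\ge4$, $B_p(X,\cdot)\ne0$. Fix a point $(X,p_0)$ in both subsets, and put
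$$
\mathcal V=\{(Y,p)\in L/\C X\times(L/\C X)^*:\ p(Y)=p(T_XY)=0\}.
$$
Every component of $\mathcal V$ has codimension at most 2. Since $d(X)\ge3$, each eigenspace of $T_X$ has codimension at least 2. So the part of $\mathcal V$ where $Y,T_XY$ are dependent has codimension at least 3. The remaining part is a vector bundle over an open subset of $L/\C X$. Hence $\mathcal V$ is irreducible.

The open condition $p(T_X^2Y)\ne0$ holds somewhere on $\mathcal V$, because $Y,T_XY,T_X^2Y$ are independent for some $Y$. The open condition that $B_p(X,\cdot)$ and $B_p(Y,\cdot)$ be independent also holds somewhere on $\mathcal V$. Indeed, $\ker p_0\cap\ker B_{p_0}(X,\cdot)$ has codimension at most 2 in $L$, so it is not contained in $\C X+\ker B_{p_0}$, whose codimension is at least 3.

Take a point $(Y,p)$ satisfying both conditions. Since $B_p(X,Z)=p(T_X^2Y)\neq0$, we can rescale $p$ so that $B_p(X,Z)=-2$. Then we choose the representative of $Y$ modulo $X$ with $B_p(Y,Z)=0$. This gives $(A)$.

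\emph{Case 2: $d(X)\le2$ for all $X\ne0$.} We use two remarks. First, in a nilpotent Lie algebra, $[X,W]\in\C X$ implies $[X,W]=0$. Second, $L$ has no abelian subalgebra of codimension one, since $m\ge2$.

Suppose that $L$ is nilpotent. Then $T_X^2=0$, so $[X,[X,Y]]=0$ for all $X,Y$. Thus $[X,[Y,W]]$ is alternating, and the Jacobi identity gives $3[X,[Y,W]]=0$. This is excluded.

So $L$ is not nilpotent. Take a regular element $X$, and let $L_\alpha$ be the generalized eigenspaces of $\ad X$. Then $[L_\alpha,L_\beta]\subset L_{\alpha+\beta}$, and $L_0\ne L$ is a nilpotent (Cartan) subalgebra.

Suppose that $\dim L_0\ge2$. Then $0$ is an eigenvalue of $T_X$, so $L=L_0\oplus L_\alpha$ with $L_\alpha$ abelian. For a dense set of $X'\in L_0$, the operator $T_{X'}$ is nilpotent on $L_0/\C X'\neq0$ and invertible on $L_\alpha$. As $d(X')\le2$, it is zero on the first space and scalar on the second. Hence $L_0$ is abelian and acts on $L_\alpha$ by a character. The kernel of this character, together with $L_\alpha$, spans an abelian subalgebra of codimension one. This is excluded.

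Thus $L_0=\C X$, and the sum of the other $L_\alpha$ is not abelian. So $\ad X$ has exactly two nonzero eigenvalues, and is diagonalizable. Moreover, either these eigenvalues are $\alpha,2\alpha$ and $[L_\alpha,L_\alpha]\ne0$, or they are $\pm\alpha$ and $[L_\alpha,L_{-\alpha}]\ne0$. In the first case $(B)$ holds with $A=X/\alpha$. In the second, $2X/\alpha$ is the semisimple element of an $\mathrm{sl}(2)$-triple, and all its weights on $L$ are even. Each irreducible summand of $L$ then meets $L_0$ nontrivially. So $L=\mathrm{sl}(2)$ and $m=1$, which is excluded.
\end{proof}

\begin{theorem}\label{th2}
Let $L$ violate \eqref{cond}, and consider any generic left-invariant SR structure of rank $r\ge3$ on $G$. Then $\vH$ is neither Liouville integrable nor superintegrable by analytic integrals, on $T^*G$ or on any neighborhood of a point of the zero section.
\end{theorem}

\begin{proof}
Suppose the contrary. By Lemmas~\ref{lem:nec} and \ref{lem:limit}(2), the field $D_{H'}$ is triangular for every quadratic form $H'$ of rank at most 3 over $\C$ or $\Omega$. Fix a transcendental number $\delta$, and apply Lemma~\ref{lem:alg} to $L_\C$.

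\emph{Case $(A)$.} Choose $S\in L_\C$ with $p(S)\ne0$ and $B_p(S,Y)=\delta$. Adding a multiple of $Z$ to $S$ preserves these conditions, so we may assume that $B_p(X,S)=4$. The form $B_p$ is nondegenerate on the span of $X,Y,Z,S$, since its Pfaffian there is $\pm2\delta$. Let $W_1,\dots,W_{n-4}$ be a basis of the $B_p$-orthogonal complement. Define affine coordinates $x_i,w_j$ on $L^*\otimes\Omega$ by
\begin{gather*}
X=\eps^4x_1,\qquad Y=\eps^4x_2,\qquad Z=\eps^2x_3,\\
S=p(S)+\eps^2x_4,\qquad W_j=p(W_j)+\eps^3w_j .
\end{gather*}
The bracket of any two basis vectors equals the value of $B_p$ on them plus $O(\eps^2)$, and $\{X,Y\}=Z$ exactly. Therefore $\eps^6\{\cdot,\cdot\}$ has a limit $\{\cdot,\cdot\}_0$ at $\eps=0$, with
\begin{gather*}
\{x_1,x_2\}_0=x_3,\quad \{x_1,x_3\}_0=-2,\quad \{x_1,x_4\}_0=4,\quad \{x_4,x_2\}_0=\delta,\\
\{x_2,x_3\}_0=\{x_3,x_4\}_0=\{x_i,w_j\}_0=0 .
\end{gather*}
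Take
$$
H'=\frac12\Big(X^2+Y^2+\frac{\eps^6S^2}{p(S)}\Big)=\mathrm{const}+\eps^8K+O(\eps^{10}),\qquad K=\frac{x_1^2+x_2^2}2+x_4 .
$$
By Lemma~\ref{lem:limit}(1), the limit $\{K,\cdot\}_0$ of $\eps^{-2}D_{H'}$ is triangular. This field annihilates the $w_j$. The coordinates
$$
\xi=-x_3/2,\qquad \eta=x_1,\qquad a=x_2+x_3^2/4,\qquad b=x_4+2x_3
$$
have the brackets of Lemma~\ref{lem:fold}, and
$$
K=\tfrac12\eta^2+U,\qquad U=\tfrac12(a-\xi^2)^2+4\xi+b .
$$
Conditions \eqref{fold} hold at $(1,3,0)$, with $\nu=12$ and $J=-2$. This contradicts Lemma~\ref{lem:fold}.

\emph{Case $(B)$.} Choose $X,Y\in L_1$ with $Z=[X,Y]\ne0$. Then $Z\in L_2$ commutes with $X$ and $Y$. The algebraic functions
$$
\xi=\sqrt Z,\qquad \eta=A/\xi,\qquad a=Y/\xi,\qquad b=\delta X/\xi
$$
on $L_\C^*$ have the brackets of Lemma~\ref{lem:fold}.

The operators $\ad A,\ad X,\ad Y,\ad Z$ span the Lie algebra of an algebraic group of dimension at most 4, the semidirect product of a one-dimensional torus and a unipotent group. By Rosenlicht's theorem \cite{Ro}, the transcendence degree of the field of its rational invariants on $L_\C^*$ equals the codimension of a generic orbit. So there are $n-4$ independent rational functions $w_j$ that Poisson commute with $A,X,Y,Z$. The matrix of brackets of $\xi,\eta,a,b$ is nondegenerate, hence $\xi,\eta,a,b,w$ is a transcendence basis of $\overline{\C(L^*)}$.

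Take the form of rank 3
$$
H'=\tfrac12A^2+(Z-Y)(Z-\delta X)=\tfrac12\xi^2\eta^2+U,\qquad U=\xi^4-\sigma_1\xi^3+\sigma_2\xi^2,
$$
where $\sigma_1=a+b$ and $\sigma_2=ab$. At $\xi=1$, $\sigma_1=8/3$, $\sigma_2=2$ we have $U_\xi=U_{\xi\xi}=0$ and $\nu=8$. At this point $a\ne b$, so $\sigma_1,\sigma_2$ are local coordinates on the $(a,b)$-plane, and $\partial(U_\xi,U)/\partial(\sigma_1,\sigma_2)=-1$. Thus $J\ne0$. By Lemma~\ref{lem:fold}, $D_{H'}$ is not triangular, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[$(1)$] All left-invariant SR structures on $G$ are analytically integrable if and only if \eqref{cond} holds. The same is true for left-invariant Riemannian metrics.
\item[$(2)$] Let $G$ admit a left-invariant contact distribution, $n\ge3$. All left-invariant contact SR structures on $G$ are analytically integrable if and only if $n=3$ or $L$ is a Heisenberg algebra.
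\end{itemize}
\end{corollary}

\begin{proof}
If \eqref{cond} fails, then $n\ge4$. So item (1) follows from Theorem~\ref{th1} and from Theorem~\ref{th2} with $r=n$.

In item (2) we have $n=2m+1$, so the center of $L$ has dimension at most one. Thus \eqref{cond} means that $n=3$ or $L$ is a Heisenberg algebra. The contact condition on a frame of rank $n-1$ is the nonvanishing of a nonzero polynomial over $k$. So generic structures of this rank are contact, and the two theorems apply.
\end{proof}

\section{Conclusion}

Condition \eqref{cond} gives the exact range of validity of the integrability theorem of \cite{MS}. In particular, generic left-invariant structures of every possible rank $r\ge3$ are not analytically integrable on the following groups:
\begin{itemize}
\item all semisimple groups of dimension greater than 3;
\item the groups of Euclidean motions $\mathrm{SE}(d)$, $d\ge3$;
\item all solvable groups with $m\ge2$ that are not two-step nilpotent, including the 4-dimensional groups $\mathrm{Aff}^+(\R)\times\mathrm{Aff}^+(\R)$ and $\mathrm{Aff}(\C)$;
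\item all contact groups of dimension at least 5 whose Lie algebra is not a Heisenberg algebra, including the unimodular group $\mathrm{SL}(2,\R)\ltimes\R^2$.
\end{itemize}

Theorem~\ref{th2} does not exclude special integrable structures on these groups, and it does not concern integrals that are only $C^\infty$. Both degenerations in its proof use forms of rank 3, so generic structures of rank 2 on groups violating \eqref{cond} are not covered here.

\end{document}
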